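\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\bfm}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ksh}{K_{\mathrm{sh}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}

\begin{document}
\title{How many block-diagonal experts\\ replace one correlated expert?}
\author{Claude}
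\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block-diagonal mixture of experts can account for dependence between variables by placing them in one block or by adding experts. We study the rate of exchange between the two. Consider one Gaussian expert whose covariance matrix needs $r$ latent factors on top of a block-diagonal matrix. Imitating it to Kullback--Leibler accuracy $e^{-\ell}$ takes order $\ell^r$ block-diagonal experts if they share a covariance matrix. We prove that expert-specific covariances can halve this exponent, up to an additive constant, and that no choice of gates, means or partitions can do better. The halving occurs for the inverse of an ordinary linear regression on independent predictors, where the exponent lies between $r/2$ and $r/2+3$. For a class of factor models, in contrast, the exponent remains exactly $r$. As an application, we show that for $r$-factor data in dimension $D$, the oracle of penalized model selection contains spurious clusters until the sample size reaches $\exp(D^{1/r+o(1)})$.
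\end{abstract}

\section{Introduction}

Mixture of experts (MoE) models \citep{jacobs} write a conditional density as a weighted sum of simple regression models, with weights that vary with the covariate. When the predictors are numerous, \citet{deleforge} fit such a model to the inverse regression of the predictors on the response. \citet{devijver} save further parameters by giving each expert a block-diagonal covariance matrix. \citet{nguyen} add polynomial means, obtaining the block-diagonal localized mixture of polynomial experts (BLoMPE). They prove an oracle inequality for a penalized criterion that selects the number of experts, the degree, and one partition of the variables per expert. In applications, the experts are read as subpopulations and the blocks as modules of interacting variables.

These two readings compete, because mixing also creates dependence. Which one prevails is decided by the bias term of the oracle inequality, which that inequality leaves unevaluated. We therefore ask: \emph{how many block-diagonal experts are needed to imitate a single Gaussian expert whose covariance matrix is not block-diagonal?} Inverse regression makes the question hard to avoid. Even if the predictors are independent and the response is linear in them, conditioning on the response correlates every pair of active predictors.

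It is known that misspecified components inflate the estimated number of clusters \citep{cai}, and \citet{chaumeny} observe this numerically for diagonal covariances. The approximation theory of \citet{jiang} and \citet{mendes} relates the number of experts to the complexity of the means, rather than of the covariances. The closest quantitative results concern location mixtures with a fixed kernel. On the line, order $\ln(1/\eps)$ translates of a Gaussian suffice to approximate a wider Gaussian within $\eps$ \citep{wu}. \citet{ma} prove the matching lower bound, using the low rank of trigonometric moment matrices. That argument needs a common kernel, which BLoMPE experts do not have. \citet{rohrbach} give polylogarithmic upper bounds on the tensor-train ranks of Gaussian densities, but their approximants are signed and their factors are not Gaussian.

Our main contribution is to show that the location-mixture exponent can be wrong by a factor approaching two once experts have their own covariances, and never by more. To our knowledge, neither statement was known. The construction uses a lattice of means that is much too coarse for ordinary quadrature, and cancels its error by varying the covariances. We also give a condition under which no gain is possible, even with expert-specific partitions. Finally, we locate the sample size at which the oracle stops exchanging a block for clusters.

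Section~\ref{sec:frame} sets up the models and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proof}, using lemmas whose proofs are in Appendix~\ref{sec:app}.

\section{Notation and framework}\label{sec:frame}

We write $\Phi_{\mu,S}$ for the density of $\mathcal N(\mu,S)$ and $\varphi_p$ for the standard normal density on $\R^p$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may change from line to line.

\subsection{BLoMPE models}

Let $\cB$ be a nonempty family of partitions of $[D]=\{1,\dots,D\}$. A symmetric matrix is \emph{$B$-diagonal} if its entries vanish between different blocks of the partition $B$. Given $0<\lambda_m<\lambda_M$, put
\[
\cV=\{S:\ S\text{ is $B$-diagonal for some }B\in\cB,\ \ \lambda_mI\preceq S\preceq\lambda_MI\}.
\]
A BLoMPE density of $x\in\R^D$ given $y\in\R^L$ has the form
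\begin{equation}\label{eq:model}
s(x|y)=\sum_{k=1}^K g_k(y)\,\Phi_{\upsilon_k(y),\Sigma_k}(x),\qquad
g_k(y)=\frac{\pi_k\Phi_{c_k,\Gamma_k}(y)}{\sum_j\pi_j\Phi_{c_j,\Gamma_j}(y)},
\end{equation}
with polynomial means $\upsilon_k$ and covariances $\Sigma_k\in\cV$. Unlike \citet{nguyen}, we put no floor on the $\pi_k$, since a fixed floor would cap $K$, and no bound on the polynomial coefficients. Our lower bounds hold for arbitrary gates and means. Our constructions use constant gates and affine means.

\subsection{Target and loss}

The target is a single expert $s_0(x|y)=\Phi_{\upsilon_0(y),\Sigma}(x)$, with $\upsilon_0$ affine and $\Sigma\succ0$. The loss is
\[
\KL(s_0,s)=\E_Y\big[\KL\big(s_0(\cdot|Y),s(\cdot|Y)\big)\big],
\]
where the law of $Y$ is arbitrary. Let $K(\eps)$ be the least $K$ for which a density \eqref{eq:model} satisfies $\KL(s_0,s)\le\eps$. Let $\Ksh(\eps)$ be the same quantity when the experts share one freely chosen covariance matrix in $\cV$.

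\subsection{Two ranks}

Define
\[
r=\min\{\rank(\Sigma-S):\ 0\prec S\preceq\Sigma,\ S\text{ is $B$-diagonal for some }B\in\cB\}.
\]
For diagonal $S$ this is the minimum rank problem of factor analysis, also called the Frisch problem \citep[see][]{ning}. Fix a minimizer $S_\star$, with partition $B_\star$, and write $\Sigma=S_\star+\Lambda\Lambda^\top$ with $\Lambda\in\R^{D\times r}$. We always take the spectral bounds wide enough that $\lambda_mI\prec S_\star$ and $\Sigma\preceq\lambda_MI$. Approaching $\Sigma$ from above gives a second rank,
\[
q=\min\{\rank(\Psi-\Sigma):\ \Psi\succeq\Sigma,\ \Psi\text{ is $B_\star$-diagonal}\}\le D.
\]

\subsection{Collection of models and penalized criterion}\label{sec:coll}

For model selection we allow all partitions, and observe $n$ independent copies of $(X,Y)$ with conditional density $s_0$. A model $S_\bfm$ is indexed by $\bfm=(K,d,(B_k)_{k\le K})$, where $d\ge1$ is the degree of the means. Its number of parameters is
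\[
\dim(S_\bfm)=K\Big[1+\tfrac{L(L+3)}2+D\tbinom{d+L}{L}+D\Big]-1+\sum_{k=1}^Ke(B_k),
\]
where $e(B)$ counts the unordered pairs of variables that share a block of $B$. We take $\pen(\bfm)=\kappa_n\dim(S_\bfm)$ with $1\le\kappa_n\le\sqrt n$. The selected index $\widehat\bfm$ minimizes the negative maximized log-likelihood plus $\pen(\bfm)$. An \emph{oracle} is a minimizer of
\begin{equation}\label{eq:oracle}
\inf_{s\in S_\bfm}\KL(s_0,s)+2\pen(\bfm)/n,
\end{equation}
the benchmark in the inequality of \citet{nguyen}. We call $[D]$ the \emph{full block}, and write $\bfm_0$ for the model with one affine expert and the full block.

\section{Main results on the number of experts}\label{sec:main}

One part of our first theorem uses the following condition. It says that every allowed partition separates two sets of variables, each of which determines all the factors.

\begin{assumption}[F]
The matrix $S_\star$ is diagonal, and there are disjoint sets $I_1,\dots,I_M\subset[D]$ of size $r$ whose row submatrices $\Lambda_{I_a}$ are invertible. For each $B\in\cB$, these sets can be divided into two nonempty groups so that no block of $B$ meets both groups.
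\end{assumption}

For diagonal experts, (F) holds in a generic $r$-factor model with $D\ge2r$.

\begin{theorem}[Rate of exchange]\label{thm:main}
Suppose that $r\ge1$ and put $\ell=\ln(1/\eps)$. As $\eps\to0$, with constants depending on $\Sigma,\cB,\lambda_m,\lambda_M$:
\begin{enumerate}
\item[(a)] $\Ksh(\eps)\asymp\ell^{\,r}$.
\item[(b)] $\ell^{\,r/2}\lesssim K(\eps)\lesssim\min\big\{\ell^{\,r},\ \ell^{\,r/2+q+2}(\ln\ell)^r\big\}$.
\item[(c)] Under (F), $K(\eps)\asymp\ell^{\,r}$.
\end{enumerate}
\end{theorem}

Part (a) is a baseline. It is a multivariate form of the results of \citet{wu} and \citet{ma}, optimized over the kernel. The new content is in (b) and (c). A rank-one perturbation of a diagonal matrix already displays both behaviours, according to its sign.

\begin{cor}\label{cor:sign}
Let $\cB$ consist of all partitions with blocks of size at most $b<D$, and put $G=\lceil D/b\rceil$. Let $\Psi\succ0$ be diagonal and let $\gamma\in\R^D$ have no zero entry.
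\begin{enumerate}
\item[(a)] If $\Sigma=\Psi+\gamma\gamma^\top$, then $K(\eps)\asymp\Ksh(\eps)\asymp\ell$.
\item[(b)] If $\Sigma=\Psi-\gamma\gamma^\top\succ0$, then $r=G-1$ and
\[
\Ksh(\eps)\asymp\ell^{\,G-1},\qquad
\ell^{\,(G-1)/2}\lesssim K(\eps)\lesssim\ell^{\,(G+5)/2}(\ln\ell)^{G-1}.
\]
\end{enumerate}
\end{cor}

\begin{remark}
Case (b) is what inversion makes of linear regression. Let $X\sim\mathcal N(0,\Psi)$ and $Y=\beta^\top X+\mathcal N(0,\sigma^2)$, with independent noise and all $\beta_j\ne0$. Then $X$ given $Y$ has covariance $\Psi-\gamma\gamma^\top$, where $\gamma=\Psi\beta/(\beta^\top\Psi\beta+\sigma^2)^{1/2}$. Expert-specific covariances strictly lower the exponent as soon as $G\ge8$.

Since $G$ is arbitrary, the coefficient $1/2$ of $r$ in the lower bound of Theorem~\ref{thm:main}(b) is optimal. By (c), so is the upper bound $\ell^r$. We do not determine the exponent for every $\Sigma$, and an additive gap of $3$ remains in Corollary~\ref{cor:sign}(b).
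\end{remark}

We now let the dimension grow.

\begin{theorem}[Spurious clusters]\label{thm:sel}
Fix $r,L\ge1$, $A>0$ and $\lambda_m,\lambda_M$. Let $\Sigma=\Psi+\Lambda\Lambda^\top$, where $\Psi$ is diagonal, $\Lambda\in\R^{D\times r}$ and $\lambda_mI\preceq\Psi\preceq\Sigma\preceq\lambda_MI$. Assume that every $r\times r$ submatrix of $\Lambda$ has smallest singular value at least $D^{-A}$. Put $\omega=\ln(e+\|\Lambda\|^{-1})$. There are $c,C>0$, depending only on the fixed quantities, such that the following hold for $D\ge C$.
\begin{enumerate}
\item[(a)] If $C\ln D\le\ln n\le c\,\omega D^{1/r}$, then no oracle has a full block. The number of experts of every oracle satisfies
\[
\max\big\{2,\ c(\ln n/\ln D)^r\big\}\le K\le C(\ln n/\omega)^r.
\]
Moreover, $\mathbb P(\widehat\bfm=\bfm_0)\le C/\kappa_n$.
\item[(b)] If $\ln n\ge CD^{1/r}\ln D$, then $\bfm_0$ is the only oracle.
\end{enumerate}
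\end{theorem}

\begin{remark}
The loadings $\Lambda_{ij}=D^{-1/2}(i/D)^{j-1}$ satisfy the hypothesis for a suitable $A$. The true model $\bfm_0$ belongs to the collection and has only order $D^2$ parameters. Yet, with one factor and $\kappa_n\asymp\ln n$, it is rejected with probability tending to one for sample sizes as large as $e^{cD}$. The thresholds in (a) and (b) have the same order when $\|\Lambda\|\le D^{-a}$ for a fixed $a>0$, and in general differ by at most a factor of order $\ln D$. Part (b) concerns the oracle only, and makes no claim about $\widehat\bfm$.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

\paragraph{Sketch of the proof}
Discretizing the $r$ latent factors with range $\sqrt\ell$ and mesh $1/\sqrt\ell$ gives $\ell^r$ experts. To save a square root, we use a mesh of order $1/\ln\ell$ instead. The error is then a Fourier series over $j\in\Z^r$. Along a suitable line of covariance matrices, its frequencies stay fixed and its amplitudes change only through the integer $|j|^2$. Hence about $\ell$ signed corrections cancel all frequencies with $0<|j|^2\le\ell$, whatever the value of $r$. We then make the corrections block-diagonal and remove their negative signs. The lower bounds come from the Laplace transform, through a volume argument for $\ell^{r/2}$ and rank arguments for the rest.

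\subsection{Reduction to ordinary mixtures}

Constants in the next two lemmas do not depend on $D$.

\begin{lem}\label{lem:red}
Let $\lambda_mI\preceq\Sigma\preceq\lambda_MI$.
\begin{enumerate}
\item[(i)] If \eqref{eq:model} satisfies $\KL(s_0,s)\le\eps$, then some Gaussian mixture $f$ with covariances $\Sigma_1,\dots,\Sigma_K$ satisfies $\|f-\Phi_{0,\Sigma}\|_1\le\sqrt{2\eps}$.
\item[(ii)] Let $f=\sum_{k\le K}w_k\Phi_{\mu_k,\Sigma_k}$ with $w_k>0$, $\Sigma_k\in\cV$ and $\|f-\Phi_{0,\Sigma}\|_1\le\delta\le1/2$. Then some density \eqref{eq:model} with these covariances and affine means satisfies $\KL(s_0,s)\le C\sqrt\delta\,(D+\max_k|\mu_k|^2)$.
\end{enumerate}
\end{lem}

Multiplying $\ell$ by a constant does not affect Theorem~\ref{thm:main}. It therefore suffices to prove its lower bounds for mixtures within $e^{-\ell}$ of $\Phi_{0,\Sigma}$ in $L^1$. For its upper bounds, it suffices to find nonnegative combinations within $Ce^{-\ell}$ whose means are $O(\sqrt\ell)$. We write $f\approx g$ for $\|f-g\|_1\le Ce^{-\ell}$.

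We shall use Poisson summation in the form
\begin{equation}\label{eq:poisson}
h^p\sum_{z\in\xi+h\Z^p}\Phi_{\mu,V}(z)=\sum_{j\in\Z^p}\exp\Big(-\frac{2\pi^2}{h^2}j^\top Vj+\frac{2\pi\ii}{h}j^\top(\mu-\xi)\Big).
\end{equation}
Part (i) below is the usual lattice approximation of a Gaussian, as in \citet[Section~6]{moitra}. Part (ii) says that a prescribed narrower Gaussian can be split off at a cost of only $O(\ell)$ components.

\begin{lem}\label{lem:grid}
Let $\ell\ge1$ and $\eta=(\lambda_m/(\lambda_M\ell))^{1/2}$. Let $U$ have columns $u_1,\dots,u_p$, and suppose that $\lambda_mI\preceq S\preceq S+UU^\top\preceq\lambda_MI$. The following hold with constants depending only on $p,\lambda_m,\lambda_M$.
\begin{enumerate}
\item[(i)] Summing over the $O(\ell^p)$ points $z\in\eta\Z^p$ with $|z|_\infty\le2\sqrt\ell$,
\[
\Phi_{\mu,S+UU^\top}\approx\sum_z\eta^p\varphi_p(z)\,\Phi_{\mu+Uz,S}.
\]
\item[(ii)] For every $\xi\in\R^p$,
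\[
\Phi_{\mu,S+UU^\top}\approx\eta^p\varphi_p(\xi)\,\Phi_{\mu+U\xi,S}+P,
\]
where $P$ is a nonnegative combination of $O(\ell)$ Gaussians. Their covariances have the form $S+\sum_{j>i}u_ju_j^\top$, and their means are $\mu+O(|\xi|+\sqrt\ell)$.
\end{enumerate}
\end{lem}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

Lemma~\ref{lem:grid}(i) with $S=S_\star$ and $U=\Lambda$ gives $K(\eps)\le\Ksh(\eps)\lesssim\ell^r$. For the other bound we need an exponential sum with prescribed zeros and small coefficients. Its role is similar to that of the moment method in the control of the heat equation \citep{fattorini}.

\begin{lem}\label{lem:zeros}
Fix $T>0$ and $D$. For all large $\ell$ there exist $H\asymp(\ln\ell)^2$, an integer $J\le\ell+1$, numbers $s_1,\dots,s_J\in(0,T]$ and reals $\nu_1,\dots,\nu_J$ such that
\[
\sum_{i=1}^J|\nu_i|\le\ell^{-2D},\qquad 1+\sum_{i=1}^J\nu_ie^{Hs_ik}=0\quad\text{for all integers }1\le k\le\ell.
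\]
\end{lem}

Choose $\Psi$ attaining $q$, and write $\Psi-\Sigma=\Gamma\Gamma^\top$ with $\Gamma\in\R^{D\times q}$. Then
\[
\Delta:=\Psi-S_\star=\Lambda\Lambda^\top+\Gamma\Gamma^\top
\]
is $B_\star$-diagonal. Fix $\bar\tau\in(0,1]$ with $S_\star-\bar\tau\Delta\succeq\lambda_mI$. Apply Lemma~\ref{lem:zeros} with $T=\bar\tau/(1+\bar\tau)$, and set
\[
h=\pi\sqrt{2/H}\asymp1/\ln\ell,\qquad \tau_i=s_i/(1-s_i)\in(0,\bar\tau].
\]

\paragraph{Step 1: A signed approximation on a coarse lattice.}
For $0\le\tau\le\bar\tau$, define
\[
G_\tau=\sum_{a\in h\Z^r}w_\tau(a)\,\Phi_{(1+\tau)\Lambda a,\;S_\star-\tau\Lambda\Lambda^\top},\qquad
w_\tau(a)=h^r\,\Phi_{0,(1+\tau)^{-1}I}(a).
\]
Consider the Gaussian pair with $Z\sim\mathcal N(0,(1+\tau)^{-1}I_r)$ and $X|Z\sim\mathcal N((1+\tau)\Lambda Z,S_\star-\tau\Lambda\Lambda^\top)$. For every $\tau$ we have $X\sim\mathcal N(0,\Sigma)$ and $\operatorname{Cov}(X,Z)=\Lambda$. Thus $Z$ given $X=x$ has mean $\Lambda^\top\Sigma^{-1}x$ and covariance
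\[
V_\tau=(1+\tau)^{-1}I-\Lambda^\top\Sigma^{-1}\Lambda=V_0-\frac{\tau}{1+\tau}I.
\]
The pair is nondegenerate, so $V_\tau\succeq V_{\bar\tau}\succeq vI$ for some $v>0$. Bayes' formula and \eqref{eq:poisson} give
\[
\frac{G_\tau(x)}{\Phi_{0,\Sigma}(x)}=\sum_{j\in\Z^r}e^{-Hj^\top V_\tau j}\,e^{2\pi\ii j^\top\Lambda^\top\Sigma^{-1}x/h}.
\]
For $G_0+\sum_i\nu_iG_{\tau_i}$, the $j$th coefficient is therefore
\[
e^{-Hj^\top V_0j}\Big(1+\sum_i\nu_ie^{Hs_i|j|^2}\Big).
\]
It vanishes for $0<|j|^2\le\ell$, and its modulus is always at most $2e^{-Hv|j|^2}$. As $Hv\ge2$ for large $\ell$,
\begin{equation}\label{eq:signed}
G_0+\sum_i\nu_iG_{\tau_i}\approx\bar\nu\,\Phi_{0,\Sigma},\qquad \bar\nu=1+\sum_i\nu_i\in[1/2,3/2].
\end{equation}
The points with $|a|_\infty>2\sqrt\ell$ have total $w_\tau$-weight at most $Ce^{-\ell}$, and we discard them. There remain $O(\ell^{r/2}(\ln\ell)^r)$ points. Each contributes $w_0(a)$ times
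\begin{equation}\label{eq:site}
\Phi_{\Lambda a,S_\star}+\sum_{i=1}^J\nu_i(1+\tau_i)^{r/2}e^{-\tau_i|a|^2/2}\,\Phi_{(1+\tau_i)\Lambda a,\;S_\star-\tau_i\Lambda\Lambda^\top}.
\end{equation}
Since $\sum_aw_0(a)\le C$, it suffices to approximate each expression \eqref{eq:site}, uniformly in $a$.

\paragraph{Step 2: Restoring the block structure.}
Apply Lemma~\ref{lem:grid}(i) to the $i$th correction, with $S=S_\star-\tau_i\Delta$ and $U=\sqrt{\tau_i}\,\Gamma$. Up to an error $Ce^{-\ell}$, \eqref{eq:site} becomes
\begin{equation}\label{eq:site2}
\Phi_{\Lambda a,S_\star}+\sum_{i,z}c_{iz}\,\Phi_{\Lambda a+y_{iz},\;S_\star-\tau_i\Delta}.
\end{equation}
There are $O(\ell^{q+1})$ pairs $(i,z)$, and
\[
y_{iz}=\tau_i\Lambda a+\sqrt{\tau_i}\,\Gamma z,\qquad |c_{iz}|\le C|\nu_i|\,e^{-(\tau_i|a|^2+|z|^2)/2}.
\]
All covariances now lie in $\cV$, but some $c_{iz}$ are negative.

\paragraph{Step 3: Restoring positivity.}
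Let $U_i=(\tau_i\Delta)^{1/2}$. This matrix is $B_\star$-diagonal, so each of its columns is supported in one block. By polar decomposition, $\sqrt{\tau_i}\,[\Lambda,\Gamma]=U_iW_i$ with $\|W_i\|\le1$. Hence $y_{iz}=U_i\xi_{iz}$ for some $\xi_{iz}$ with $|\xi_{iz}|^2\le\tau_i|a|^2+|z|^2$. Lemma~\ref{lem:grid}(ii) gives
\begin{equation}\label{eq:peel}
\Phi_{\Lambda a,S_\star}-\eta^D\varphi_D(\xi_{iz})\,\Phi_{\Lambda a+y_{iz},\;S_\star-\tau_i\Delta}\approx P_{iz}.
\end{equation}
Here $P_{iz}$ is a nonnegative combination of $O(\ell)$ Gaussians. Their covariances are $B_\star$-diagonal and lie between $S_\star-\bar\tau\Delta$ and $S_\star$, so they belong to $\cV$.

For each pair with $c_{iz}<0$, put $\theta_{iz}=|c_{iz}|/(\eta^D\varphi_D(\xi_{iz}))$. Then $\theta_{iz}\le C|\nu_i|\ell^{D/2}$, and so
\[
\sum_{c_{iz}<0}\theta_{iz}\le C\ell^{\,q+D/2-2D}\le1
\]
for large $\ell$. By \eqref{eq:peel}, expression \eqref{eq:site2} is within $Ce^{-\ell}$ of
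\[
\Big(1-\sum_{c_{iz}<0}\theta_{iz}\Big)\Phi_{\Lambda a,S_\star}
+\sum_{c_{iz}<0}\theta_{iz}P_{iz}
+\sum_{c_{iz}>0}c_{iz}\,\Phi_{\Lambda a+y_{iz},\;S_\star-\tau_i\Delta}.
\]
This is a nonnegative combination of $O(\ell^{q+2})$ Gaussians with means $O(\sqrt\ell)$. Summing over $a$ with weights $w_0(a)/\bar\nu$ and using \eqref{eq:signed} gives $K(\eps)\lesssim\ell^{r/2+q+2}(\ln\ell)^r$. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}

\begin{lem}\label{lem:lap}
Let $f=\sum_kw_k\Phi_{\mu_k,\Sigma_k}$ be a mixture on $\R^p$, with $\Sigma,\Sigma_k\preceq\lambda_MI$. Suppose that $\|f-\Phi_{0,\Sigma}\|_1\le e^{-\ell}$ and $\ell\ge p$. Delete the components with $|\mu_k|>3\sqrt{\lambda_M\ell}$. For the remaining ones, put
\[
F_k(t)=w_k\exp\big(\mu_k^\top t-\tfrac12t^\top(\Sigma-\Sigma_k)t\big),\qquad F=\sum_kF_k.
\]
Then $|F(t)-1|\le4e^{-\ell/3}$ for all $t\in\mathbb C^p$ with $|t|\le R:=\frac1{20}\sqrt{\ell/\lambda_M}$.
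\end{lem}

We apply this with $p=D$ and $\ell$ large. By the definition of $r$, for each $S\in\cV$ the matrix $\Sigma-S$ has either a negative eigenvalue or $r$ positive ones. Since $\cV$ is compact, there is $\zeta>0$ such that every $S\in\cV$ falls under one of two cases:
\begin{enumerate}
\item[(N)] $\Sigma-S$ has an eigenvalue at most $-\zeta$;
\item[(P)] $\Sigma-S$ has $r$ eigenvalues at least $\zeta$.
\end{enumerate}

\paragraph{Part (b).}
On the real ball of radius $R$ we have $0\le F_k\le2$ and $F\ge1/2$. Let $\Omega$ be the concentric ball of radius $R/2$. If $\Sigma_k$ satisfies (N), with unit eigenvector $u$, then for $t\in\Omega$,
\begin{equation}\label{eq:neg}
F_k(t)^2e^{\zeta R^2/4}\le F_k(t+Ru/2)\,F_k(t-Ru/2)\le4.
\end{equation}
If $\Sigma_k$ satisfies (P), slice $\Omega$ parallel to the span of the $r$ eigenvectors. Each slice is convex, and $\ln F_k$ is $\zeta$-strongly concave on it. Thus $F_k(t)\le2e^{-\zeta|t-t^*|^2/2}$ on the slice, where $t^*$ is the maximizer there, and the integral over the slice is at most $2(2\pi/\zeta)^{r/2}$.

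In both cases $\int_\Omega F_k\le CR^{D-r}$. Since $\int_\Omega F\ge cR^D$, we get $K\ge cR^r\asymp\ell^{r/2}$.

\paragraph{Part (a).}
Let $S$ be the shared covariance. In case (N), \eqref{eq:neg} at $t=0$ gives $K\ge e^{\zeta R^2/8}/4$, which is more than enough. In case (P), choose orthogonal vectors $e_1,\dots,e_r$ with $e_a^\top(\Sigma-S)e_{a'}=\mathbf 1\{a=a'\}$ and $|e_a|^2\le1/\zeta$. Put $N=\lfloor\zeta R^2/(4\pi r)\rfloor$, and $u_\alpha=\sqrt{2\pi/N}\sum_a\alpha_ae_a$ for $\alpha\in\{0,\dots,N-1\}^r$. Then $|u_\alpha+\ii u_\beta|\le R$. Each component contributes rank one to the matrix
\[
\big(F(u_\alpha+\ii u_\beta)\,e^{2\pi\ii\alpha^\top\beta/N}\big)_{\alpha,\beta}.
\]
In operator norm, this matrix is within $4N^re^{-\ell/3}$ of a Fourier matrix whose singular values all equal $N^{r/2}$. It is therefore invertible, and $K\ge N^r\asymp\ell^r$.

\paragraph{Part (c).}
Different experts may now factorize across different cuts, so matrix rank is not enough. Call an array with $M$ indices \emph{split} if it is a product of two functions of complementary nonempty sets of indices. The next lemma is a quantitative form of the theorem of \citet{naslund} on the partition rank of diagonal tensors, and its proof follows the same induction.

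\begin{lem}\label{lem:prank}
Let $M\ge2$, and let $W$ be a real diagonal array on $[m]^M$ with at least $k\ge1$ diagonal entries equal to $\pm1$. Every sum of fewer than $k$ real split arrays is at Frobenius distance at least $m^{-(M-2)/2}$ from $W$.
\end{lem}

Let $N=\lfloor c_0\ell\rfloor$ with $c_0$ small, and let $h^2=2\pi/(MN)$. Take indices $j_a\in\{0,\dots,N-1\}^r$ for $a<M$, and $j_M\in\{0,\dots,MN-1\}^r$. Let $t_a$ be the real vector supported on $I_a$ with $\Lambda^\top t_a=hj_a$, and put
\[
t=t_1+\dots+t_{M-1}+\ii t_M,\qquad j=j_1+\dots+j_{M-1}.
\]
Then $|t|^2\le CN\le R^2$. By (F), the array
\[
F(t)e^{t^\top\Sigma t/2}=\sum_kw_ke^{\mu_k^\top t+t^\top\Sigma_kt/2}
\]
is a sum of at most $K$ split arrays. Entrywise, it is within $e^{CN-\ell/3}$ of $e^{t^\top\Sigma t/2}$. As $S_\star$ is diagonal, this last array equals
\[
e^{h^2|j|^2/2}\,e^{2\pi\ii j^\top j_M/(MN)}
\]
times factors that depend on one index each and lie in $[e^{-CN},e^{CN}]$.

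Divide by those factors, apply the inverse discrete Fourier transform in $j_M$, and multiply by $e^{-h^2|j_M|^2/2}$. The array becomes $\mathbf 1\{j=j_M\}$. Next, for $\alpha_1,\dots,\alpha_M\in\{0,\dots,N-1\}^r$, sum it against
\[
e^{2\pi\ii j_M^\top\alpha_M/N}\prod_{a<M}N^{-r}e^{-2\pi\ii j_a^\top\alpha_a/N}.
\]
The result is $\mathbf 1\{\alpha_1=\dots=\alpha_M\}$.

All these operations are linear maps acting on one index at a time. They preserve split arrays, and multiply the entrywise error by at most $e^{CN}$. Taking real parts gives a sum of at most $2K$ real split arrays, entrywise within $e^{CN-\ell/3}$ of the diagonal array. If $2K<N^r$, Lemma~\ref{lem:prank} forces $e^{CN-\ell/3}\ge N^{-rM}$. Since $C$ does not depend on $c_0$, this fails for small $c_0$ and large $\ell$. Hence $K\ge N^r/2$. \qed

\subsection{Proof of Corollary \ref{cor:sign}}

In case (a), $\Sigma$ has no zero entry, so $r=1$ and we may take $S_\star=\Psi$. Assumption (F) holds with the $D$ singletons.

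In case (b), $q=1$, and it remains to compute $r$. Let $S\preceq\Sigma$ be $B$-diagonal, where $B$ has $G'\ge G$ blocks. Choose $v_g$ supported on the $g$th block with $\gamma^\top v_g=1$. The matrix $(v_g^\top(\Sigma-S)v_{g'})_{g,g'}$ has a nonnegative diagonal, and its other entries equal $-1$. Adding the all-ones matrix makes it diagonal and invertible. Thus $\rank(\Sigma-S)\ge G-1$.

Conversely, rescale the coordinates so that $\Psi=I$, and hence $|\gamma|<1$. Take $B\in\cB$ with $G$ blocks. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $\gamma$ to these blocks. Then $S=I-|\gamma|^2\Pi$ is $B$-diagonal and positive definite, and $\Sigma-S=|\gamma|^2\Pi-\gamma\gamma^\top\succeq0$ has rank $G-1$. Theorem~\ref{thm:main} now gives both claims. \qed

\subsection{Proof of Theorem \ref{thm:sel}}

We need bounds that are uniform in $D$. In the next two lemmas, $\Sigma$ and the constants are as in Theorem~\ref{thm:sel}.

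\begin{lem}\label{lem:hdup}
For $\ell\ge\omega$, there is a nonnegative combination $f\approx\Phi_{0,\Sigma}$ of at most $C(\ell/\omega)^r$ Gaussians with covariance $\Psi$ and means of norm at most $C\sqrt\ell$.
\end{lem}

\begin{lem}\label{lem:hdlow}
Let $f$ be a mixture of $K\le D$ Gaussians with $B_k$-diagonal covariances $\Sigma_k\preceq\lambda_MI$. Suppose that no $B_k$ has a full block and that $\sum_ke(B_k)\le D^2$. Then
\[
\|f-\Phi_{0,\Sigma}\|_1\ge\exp(-CK^{1/r}\ln D).
\]
\end{lem}

For large $D$ we have $D^2/2\le\dim(S_{\bfm_0})\le D^2$. Every other model with a full block has a larger dimension. Also, $\dim(S_\bfm)\ge KD+\sum_ke(B_k)$. Lemmas~\ref{lem:red}(i) and~\ref{lem:hdlow} therefore give
\begin{equation}\label{eq:bias}
\inf_{s\in S_\bfm}\KL(s_0,s)\ge e^{-CK^{1/r}\ln D}\quad\text{if }\bfm\ne\bfm_0\text{ and }\dim(S_\bfm)\le\dim(S_{\bfm_0}).
\end{equation}

\paragraph{Part (b).}
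At $\bfm_0$, the value of \eqref{eq:oracle} is $2\pen(\bfm_0)/n\le2D^2/\sqrt n$. Models of larger dimension have a larger penalty. The remaining models have $K\le D$, so by \eqref{eq:bias} their bias alone exceeds $2D^2/\sqrt n$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:hdup} with $\ell=4\ln n$, and then Lemma~\ref{lem:red}(ii). This gives a model $\bfm_1$ with diagonal affine experts and a density $s_1\in S_{\bfm_1}$ such that
\[
\KL(s_0,s_1)\le1/n,\qquad \dim(S_{\bfm_1})\le CD(\ln n/\omega)^r\le D^2/8,
\]
provided that $c$ is small enough. Compare an oracle with $\bfm_1$ in \eqref{eq:oracle}. Its dimension is at most $\dim(S_{\bfm_1})+1/2$, so it has no full block and $K\le C(\ln n/\omega)^r$. Its bias is at most $D^2/\sqrt n\le n^{-1/4}$. By \eqref{eq:bias}, $\ln n\le C'K^{1/r}\ln D$ for a constant $C'$. This proves the lower bound on $K$, including $K\ge2$ once the constant in the hypothesis exceeds $C'$.

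For the selected model, put
\[
T_0=\sup_{s\in S_{\bfm_0}}\sum_{i=1}^n\ln\frac{s(X_i|Y_i)}{s_0(X_i|Y_i)}\ge0,\qquad
T_1=\sum_{i=1}^n\ln\frac{s_0(X_i|Y_i)}{s_1(X_i|Y_i)}.
\]
If $\widehat\bfm=\bfm_0$, then $T_0+T_1\ge3\kappa_nD^2/8$. Since $\E T_1\le1$ and $\E e^{-T_1}=1$, we have $\E(T_1)_+\le2$.

To bound $T_0$, drop the spectral constraints and condition on the $Y_i$. The whitened residual matrix $W$ of the linear regression is standard Wishart with at least $n-L-1$ degrees of freedom. The formula for the maximized Gaussian likelihood gives $\E T_0\le-\frac n2\E\ln\det(W/n)$. Now $\det W$ is distributed as a product of $D$ variables $\chi^2_\nu$ with $\nu\ge n-L-D$. By Jensen's inequality,
\[
-\E\ln(\chi^2_\nu/n)\le\ln\frac n{\nu-2}\le\frac{2(D+L+2)}n.
\]
Hence $\E T_0\le D(D+L+2)$, and Markov's inequality gives $\mathbb P(\widehat\bfm=\bfm_0)\le C/\kappa_n$. \qed

\appendix
\section{Lemma proofs}\label{sec:app}

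\subsection{Proof of Lemma \ref{lem:red}}

For (i), choose $y$ at which the divergence is at most $\eps$, translate by $-\upsilon_0(y)$, and apply Pinsker's inequality.

For (ii), normalize $f$, which at most doubles $\delta$. Take all $(c_k,\Gamma_k)$ equal, $\pi_k=w_k$ and $\upsilon_k=\upsilon_0+\mu_k$. The loss is then $\KL(\Phi,f)$, where $\Phi=\Phi_{0,\Sigma}$. On $\{\Phi\le2f\}$ we have $\Phi\ln(\Phi/f)\le2|\Phi-f|$. The complement has $\Phi$-probability at most $2\|\Phi-f\|_1$. Comparing $\Phi$ with each component shows that everywhere
\[
\ln\frac{\Phi(x)}{f(x)}\le\frac D2\ln\frac{\lambda_M}{\lambda_m}+\frac{|x|^2+\max_k|\mu_k|^2}{\lambda_m}.
\]
The Cauchy--Schwarz inequality on the complement finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:grid}}

First let $p=1$ and $U=u$. By Bayes' formula,
\[
\varphi_1(z)\Phi_{\mu+zu,S}(x)=\Phi_{\mu,S+uu^\top}(x)\,\Phi_{m(x),v}(z)
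\]
for some $m(x)$, with $1/v=1+u^\top S^{-1}u$. This number is the largest eigenvalue of $S^{-1/2}(S+uu^\top)S^{-1/2}$, so $v\ge\lambda_m/\lambda_M=\eta^2\ell$. By \eqref{eq:poisson}, for every offset $\xi$,
\[
\Big\|\Phi_{\mu,S+uu^\top}-\sum_{z\in\xi+\eta\Z}\eta\varphi_1(z)\Phi_{\mu+zu,S}\Big\|_1\le\sum_{j\ne0}e^{-2\pi^2\ell j^2}\le Ce^{-\ell}.
\]
The nodes with $|z|>2\sqrt\ell$ have total weight at most $\mathbb P(|\mathcal N(0,1)|>2\sqrt\ell-1)\le Ce^{-\ell}$. Discard them, but always keep the node $\xi$. There remain $O(\ell)$ nodes.

For (i), apply this step with offset $0$ along $u_1$, then to every resulting component along $u_2$, and so on. For (ii), apply it along $u_1$ with offset $\xi_1$. Put every component except the one at node $\xi_1$ into $P$. Continue with that single component along $u_2$, with offset $\xi_2$, and so on. Each of the $p$ steps adds $O(\ell)$ components to $P$, and the last remaining component has weight $\eta^p\varphi_p(\xi)$. \qed

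\subsection{Proof of Lemma \ref{lem:zeros}}

Put $N=\lfloor\ell\rfloor$, $\theta=\ell^{-2D-2}$ and
\[
H=\frac{(1+\ln N)\ln(1/\theta)}T,\qquad \sigma_k=\frac{\ln(1/\theta)}{Hk}\quad(k\le N).
\]
Then $\sum_k\sigma_k\le T$, and $\prod_{k\le N}(1-\theta e^{H\sigma_ku})$ vanishes at $u=1,\dots,N$. Expanding the product expresses $(-1,\dots,-1)\in\R^N$ as a linear combination of vectors $(e^{Hsk})_{k\le N}$ with $s\in(0,T]$. The absolute coefficients sum to
\[
\theta'=(1+\theta)^N-1\le2N\theta\le\ell^{-2D}.
\]
Thus $(-1,\dots,-1)$ lies in the convex hull of the vectors $\pm\theta'(e^{Hsk})_{k\le N}$. By Carath\'eodory's theorem, $N+1$ of them suffice. \qed

\subsection{Proof of Lemma \ref{lem:lap}}

Since $\ell\ge p$, Gaussian concentration shows that $\Phi_{0,\Sigma}$ gives mass at most $e^{-\ell}$ to $\{|x|>3\sqrt{\lambda_M\ell}\}$. Each deleted component gives this set mass at least $1/2$. The deleted weight is therefore at most $4e^{-\ell}$, and the remaining sum $\tilde f$ satisfies $\|\tilde f-\Phi_{0,\Sigma}\|_1\le5e^{-\ell}$. By Cauchy--Schwarz, for $|t|\le R$,
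\begin{align*}
\big|(F(t)-1)e^{t^\top\Sigma t/2}\big|^2
&=\Big|\int e^{t^\top x}(\tilde f-\Phi_{0,\Sigma})\Big|^2
\le5e^{-\ell}\int e^{2\operatorname{Re}t^\top x}(\tilde f+\Phi_{0,\Sigma})\\
&\le10\exp\big(-\ell+6R\sqrt{\lambda_M\ell}+2\lambda_MR^2\big).
\end{align*}
As $|e^{t^\top\Sigma t}|\ge e^{-\lambda_MR^2}$, we obtain $|F(t)-1|^2\le10e^{-0.69\ell}$. \qed

\subsection{Proof of Lemma \ref{lem:prank}}

For $M=2$ this is the Eckart--Young theorem. Let $M\ge3$, and suppose that $k_1<k$ of the terms split the last index from all the others. Consider the vectors in $[-1,1]^m$ that are supported on $k$ chosen positions where $W=\pm1$, and are orthogonal to the last-index factors of those $k_1$ terms. They form a nonempty polytope, and any vertex $u$ has at least $k-k_1$ coordinates equal to $\pm1$.

Contract the last index with $u$. The $k_1$ terms vanish, and the others, fewer than $k-k_1$ in number, stay split. The array $W$ stays diagonal, with at least $k-k_1$ entries $\pm1$. The Frobenius distance is multiplied by at most $|u|\le\sqrt m$. Induction on $M$ concludes the proof. \qed

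\subsection{Proof of Lemma \ref{lem:hdup}}

If $\|\Lambda\|$ exceeds a fixed constant, then $\omega\le C$ and Lemma~\ref{lem:grid}(i) applies. We may therefore assume that $\sigma:=\|\Lambda\|/\sqrt{\lambda_m}\le\min\{1/2,e^{-\omega/2}\}$. Following \citet{wu}, replace each of the $r$ standard normal factors $Z$ by the $N$-point Gauss--Hermite variable $\xi$. It is symmetric, satisfies $|\xi|\le2\sqrt N$, and matches the moments of $Z$ below order $2N$. The quadrature remainder formula gives $0\le\E\xi^j\le\E Z^j\le\sqrt{j!}$ for even $j$.

After conditioning on the other factors and whitening by $\Psi$, each replacement is a univariate problem with signal size at most $\sigma$. Use the Hermite expansion $\varphi_1(x-m)=\varphi_1(x)\sum_jm^j\mathrm{He}_j(x)/j!$ and the bound $\E|\mathrm{He}_j(Z)|\le\sqrt{j!}$. The $L^1$ error of one replacement is at most
\[
\sum_{j\ge2N}\frac{\sigma^j|\E\xi^j-\E Z^j|}{\sqrt{j!}}\le2\sigma^{2N}\le2e^{-N\omega}.
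\]
Take $N=\lceil\ell/\omega\rceil$. \qed

\subsection{Proof of Lemma \ref{lem:hdlow}}

Suppose that $\|f-\Phi_{0,\Sigma}\|_1\le e^{-\ell}$. We show that $\ell\le CK^{1/r}\ln D$, and may assume that $\ell$ exceeds a large constant.

\paragraph{Step 1: A small marginal.}
Draw disjoint $r$-sets $I,J\subset[D]$ uniformly at random. Call component $k$ \emph{linking} if a block of $B_k$ meets both. The expected number of linking components is at most $r^2D^2/\binom D2\le4r^2$. Fix $I,J$ with at most this many.

For each linking $k$, take $i_k$ in a smallest block of $B_k$. At least $D/2\ge r$ variables lie outside that block. By the hypothesis on $\Lambda$, each of its rows has norm at least $D^{-A}$. Applying an $r\times r$ submatrix of outside rows to row $i_k$, we find $j_k$ outside the block with $|\Sigma_{i_kj_k}|\ge D^{-2A}/\sqrt r$. On the other hand, $(\Sigma_k)_{i_kj_k}=0$.

Marginalize onto $I$, $J$ and these pairs, a bounded number of coordinates, and apply Lemma~\ref{lem:lap}. Number the surviving linking components $1,\dots,m$. With $M_k(t)=e^{\mu_k^\top t+t^\top\Sigma_kt/2}$ and $M_0(t)=e^{t^\top\Sigma t/2}$,
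\[
\Big|\sum_{k\ge1}w_kM_k(t)-M_0(t)\Big|\le Ce^{-\ell/3}\qquad\text{for complex }|t|\le3.
\]

\paragraph{Step 2: Removing the linking components.}
Let $\cD_k=\partial_{i_k}-(\mu_k+\Sigma_kt)_{i_k}$. For a polynomial $P$ we have $\cD_k(PM_k)=(\partial_{i_k}P)M_k$. Applied to any $PM_l$, the operator $\cD_k$ raises the degree of $P$ by at most one. Hence
\[
\cD=\cD_m^{2^{m-1}}\cdots\cD_2^{2}\,\cD_1
\]
satisfies $\cD M_l=P_lM_l$, with $\deg P_l\le\delta:=2^m$ and $P_1=\dots=P_m=0$. If $m=0$, then $\cD$ is the identity.

The leading homogeneous part of $P_0$ is $\prod_{k\le m}((\Sigma-\Sigma_k)t)_{i_k}^{2^{k-1}}$. Each linear factor has a coefficient of modulus at least $D^{-2A}/\sqrt r$. For polynomials of bounded degree in boundedly many variables, all norms are equivalent, and by compactness the norm of a product is at least a constant times the product of the norms. So there is a real $t^0$ with $|t^0|\le1$ and $|P_0(t^0)|\ge D^{-C}$. Cauchy's estimates and $|\mu_k|\le C\sqrt\ell$ give
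\begin{equation}\label{eq:killed}
\Big|\sum_{k>m}w_kP_kM_k-P_0M_0\Big|\le Ce^{-\ell/4}\qquad\text{for }|t|\le2.
\end{equation}

\paragraph{Step 3: Comparing ranks.}
Substitute $t=t^0+u+v$, where $u$ and $v$ are supported on $I$ and $J$. Use the coordinates $z=\Lambda^\top u$ and $z'=\Lambda^\top v$. Then $|u|+|v|\le1$ on a polydisc of radius $cD^{-A}$. On that polydisc, $M_0(t)=a(z)b(z')e^{z^\top z'}$ with $|a|,|b|\ge c$.

Divide \eqref{eq:killed} by $ab$, and arrange the Taylor coefficients of $z^\alpha z'^\beta$ in a matrix indexed by $(\alpha,\beta)$. For $k>m$, $M_k$ is a function of $z$ times a function of $z'$. So the sum in \eqref{eq:killed} yields a matrix of rank at most $(\delta+1)^rK$.

The other term yields the coefficient matrix $W$ of $Q(z,z')e^{z^\top z'}$, where $Q=P_0(t^0+u+v)$. We have $W_{\alpha\beta}=0$ if $|\alpha-\beta|_\infty>\delta$. Moreover,
\[
\alpha!\,W_{\alpha\alpha}=\sum_\kappa Q_{\kappa\kappa}\prod_{i\le r}\alpha_i(\alpha_i-1)\cdots(\alpha_i-\kappa_i+1)
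\]
is a polynomial in $\alpha$ of degree at most $\delta$, whose value at $0$ is $P_0(t^0)$.

Put $N_0=(\delta+1)\lceil K^{1/r}\rceil+1$ and $N=(2\delta+1)N_0$. Consider the $N_0^r$ grids $\alpha^0+\{0,\dots,\delta\}^r$ with $\alpha^0\in(2\delta+1)\{0,\dots,N_0-1\}^r$. By Lagrange interpolation, evaluated at $0$, each grid contains a point $\alpha$ with $|\alpha!\,W_{\alpha\alpha}|\ge cN^{-r\delta}|P_0(t^0)|$. These points are more than $\delta$ apart in the sup norm. The corresponding principal submatrix of $W$ is therefore diagonal. As $N\le CD$, its diagonal entries have modulus at least $D^{-CN}$.

By \eqref{eq:killed} and Cauchy's estimates, this submatrix is entrywise within $D^{CN}e^{-\ell/4}$ of a matrix of rank at most $(\delta+1)^rK<N_0^r$. Hence $D^{-CN}\le N_0^rD^{CN}e^{-\ell/4}$, which gives $\ell\le CN\ln D\le CK^{1/r}\ln D$. \qed

\end{document}
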